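# Exact Return Guarantees Characterize Robust Mean-variance Portfolios under Gaussian Estimation Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributionally robust portfolio comes with a floor on its expected return. In high dimension the worst-case floor can be very conservative, and yet it can be wrong every time the robust problem is feasible. We ask for a floor that holds with exactly a prescribed probability, given the composition of the selected portfolio.

For a Gaussian estimate of the mean with known covariance, which is also used to measure risk, we prove three results in every dimension. Every max-min rule with a fixed convex ambiguity set has a most accurate exact floor, computed from the curvature of the set. Conversely, among locally Lipschitz rules obeying the law of demand, only max-min rules and rules of constant composition have an exact floor. For the Euclidean Wasserstein ball, the error of the floor is $O_p(T^{-1/2})$ portfolio standard deviations, uniformly in the dimension, mean, covariance and radius.

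The floor remains asymptotically exact with a fixed number of pervasive latent factors, which may be non-Gaussian and serially dependent. For i.i.d. Gaussian returns with unknown covariance and any number of assets, we also obtain exact confidence sets outside observable degenerate events. These cover the mean and volatility of the Wasserstein mean–standard deviation portfolio jointly, and the mean alone of the Wasserstein mean-CVaR portfolio.

## 1 Introduction

The investor of Markowitz (1952) minimizes the variance of a portfolio $w$ of $p$ assets subject to a target for its expected return $\mu^\top w$. When $\mu$ is replaced by an estimate $\hat\mu$ from $T$ observations, the optimizer favors assets whose means are overestimated, and the target tends to be missed. Robust portfolio selection responds by requiring

$$
\inf_{c\in\mathcal M} w^\top(\hat\mu-c)\ge\rho, \tag{1.1}
$$

where $\mathcal M$ is a set of plausible estimation errors (Goldfarb and Iyengar, 2003; Garlappi et al., 2007). Blanchet, Chen and Zhou (2022; hereafter BCZ) derive such a constraint from a Wasserstein ball, calibrated by the method of Blanchet et al. (2019).

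Wu, Yang, Shang and Zhu (2024; hereafter WYSZ) take this model to high dimension by placing the ball on latent factors. They observe that the robust problem can be infeasible. In their simulations the largest feasible $\rho$ is essentially zero and the selected $\rho$ is negative. This raises a basic question: what expected return can be promised for the portfolio that is actually selected?

The worst-case value is a poor answer for two reasons. With $p$ comparable sources of risk, it can understate the true Sharpe ratio by order $\sqrt{p/T}$. Moreover, its validity is averaged over samples in which no portfolio is bought. If $\mu=0$ and $\rho>0$, the promise is false whenever (1.1) is feasible, however large the radius.

We call a return floor an *exact guarantee* if it holds with probability exactly $1-\epsilon$, given that a portfolio is selected and given its composition. Our first three results assume $\hat\mu\sim N(\mu,V/T)$ with $V$ known and $p$ arbitrary. A robust rule here has a fixed convex set $\mathcal M$ and measures risk by $V$.

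First, every robust rule has an exact guarantee, and ours is the most accurate one (Theorem 1).

Second, and this is the main result, exact guarantees characterize robustness. A locally Lipschitz rule obeying the law of demand has one if and only if it is a rescaled robust rule or has constant composition (Theorem 2). The ambiguity set is then the set of estimates at which the rule does not trade. Within this class, the infeasibility found by WYSZ is therefore unavoidable: a rule that abstains only at $\hat\mu=0$ has an exact guarantee only if it holds the plug-in Markowitz portfolio.

Third, for the Euclidean Wasserstein ball the guarantee is accurate to order $T^{-1/2}$, with no dependence on $p$ (Theorem 3).

We then let the covariance be unknown. The guarantee is asymptotically exact in the latent factor model of WYSZ, under Assumptions 2–4 and with risk measured by the long-run covariance (Theorem 4). For i.i.d. Gaussian returns with unrestricted covariance, including $p>T$, Theorem 5 gives exact finite-sample confidence sets for two Wasserstein portfolios, outside observable degenerate events.

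Our work also relates to selective inference, from which we take the conditioning principle (Lee et al., 2016; Fithian et al., 2014; Andrews et al., 2024). Theorem 1 has close precursors there. Taylor et al. (2016) use a curvature determinant for inference at the maximizer of a Gaussian process on a regular set, and Tian Harris et al. (2016) derive such Jacobians for randomized convex programs. For $V=I$ and a centered ball, our formula reduces to that of Yang et al. (2016). The optimality argument is the classical one used by Fithian et al. and Andrews et al. These papers construct inference for a given rule. To our knowledge, the converse in Theorem 2, the uniform accuracy in Theorem 3, and Theorems 4 and 5 are new.

Existing finite-sample certificates in robust optimization are coverage inequalities that do not condition on the decision (Mohajerin Esfahani and Kuhn, 2018; Gao, 2023; Zhang and Zhu, 2026). Pav (2020) and Barendse and Cheng (2026) give approximate or asymptotic inference for Sharpe ratios of estimated strategies. Max-min decisions have previously been justified by axioms on preferences (Gilboa and Schmeidler, 1989) and by large deviations (Van Parys et al., 2021). Theorem 2 gives a finite-sample statistical justification.

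Section 2 defines the rules and guarantees. Section 3 contains the results for known covariance, and Section 4 those for unknown covariance. Section 5 concludes. All proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\mathbf 1$ for a vector of ones, and $\operatorname{logit}u=\log\{u/(1-u)\}$.

## 2 Methodology

### 2.1 Portfolio Rules with Distributional Uncertainty

**Assumption 1.** $\hat\mu\sim N(\mu,V/T)$, where $\mu\in\mathbb R^p$ is unknown and $V$ is known and positive definite.

Returns are in excess of cash, and $\sigma(w)=(w^\top Vw)^{1/2}$. A *rule* is a Borel map $w:\mathbb R^p\to\mathbb R^p$, and $\hat w=w(\hat\mu)$. For a nonempty closed convex set $\mathcal M\ne\mathbb R^p$, fixed in advance, the *robust rule* is

$$
w_{\mathcal M}(m)=\arg\max_w\Big\{\inf_{c\in\mathcal M}w^\top(m-c)-\tfrac12w^\top Vw\Big\}. \tag{2.1}
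$$

It vanishes exactly on $\mathcal M$. For $\rho>0$, constraint (1.1) is feasible if and only if $\hat\mu\notin\mathcal M$. By homogeneity, the feasible portfolio of least variance is then a positive multiple of $w_{\mathcal M}(\hat\mu)$.

The Wasserstein ball of size $\delta$ with cost $\|\cdot\|_\iota^2$ gives $\mathcal M=\{c:\|c\|_\iota\le\sqrt\delta\}$ (BCZ, Proposition A.1). Adding the cone $\{c\le0\}$ to $\mathcal M$ prohibits short sales.

**Remark 1.** BCZ also robustify the variance and impose $\mathbf 1^\top w=1$. Take $\iota=2$ and covariance $V$, and let $a>0$ and $b$ be the multipliers of their return and budget constraints. Their first-order condition is

$$
\hat\mu=\frac{Vw}{a\,\sigma(w)}-\frac ba\mathbf 1+\Big(1+\frac1a\Big)\sqrt\delta\,\frac{w}{\|w\|}.
$$

Their solution is therefore a positive multiple of (2.1) for a ball centered at a multiple of $\mathbf 1$. Our theory applies when that ball is fixed in advance, in place of $(\delta,\rho)$.

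### 2.2 Exact Return Guarantees

The *composition* of $\hat w\neq0$ is $\hat w/\sigma(\hat w)$.

**Definition 1.** Let $\epsilon\in(0,1)$. An *exact guarantee* of level $1-\epsilon$ is a real-valued Borel function $\hat\rho$ of $\hat\mu$ such that, for every $\mu$,

$$
\mathbb P_\mu\big(\mu^\top\hat w\ge\hat\rho\ \big|\ \hat w/\sigma(\hat w)\big)=1-\epsilon\quad\text{almost surely on }\{\hat w\ne0\}.
$$

Such a guarantee survives any later screening based on feasibility and composition. It also survives any positive, data-dependent rescaling of $(\hat w,\hat\rho)$, such as normalization to a unit budget when $\mathbf 1^\top\hat w>0$. It does not cover screening based on the value of $\hat\rho$ itself.

We use the standardized quantities

$$
Z=\sqrt T\,V^{-1/2}\hat\mu,\quad \theta=\sqrt T\,V^{-1/2}\mu,\quad x=\sqrt T\,V^{1/2}\hat w,\quad \tau=\|x\|,\quad d=x/\tau .
$$

Then $Z\sim N(\theta,I)$, the composition is equivalent to $d$, and the true Sharpe ratio of $\hat w$ is $\theta^\top d/\sqrt T$. For the robust rule, Moreau's decomposition gives $x=Z-\Pi(Z)$, where $\Pi$ is the projection onto $C=\sqrt T\,V^{-1/2}\mathcal M$.

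## 3 Uncertainty Quantification

Assumption 1 holds throughout this section, except in Proposition 2.

### 3.1 Choice of $\rho$

The map $x(z)=z-\Pi(z)$ is the gradient of half the squared distance to $C$. Both $x$ and $\Pi$ are monotone and Lipschitz. Hence $\nabla x$ exists almost everywhere, is symmetric, and has eigenvalues in $[0,1]$. Outside $C$ it has eigenvector $d$ with eigenvalue one.

Write the other eigenvalues as $\tau k_1,\dots,\tau k_{p-1}$. The $k_i$ are the principal curvatures at $Z$ of the surface at distance $\tau$ from $C$. For $D\in\mathbb R$ and $u>-\tau$, define

$$
f_D(u)=\prod_{i=1}^{p-1}(1+uk_i)\,\exp\Big\{u(D-d^\top Z)-\frac{u^2}2\Big\},\qquad
U(D)=\frac{\int_0^\infty f_D(u)\,du}{\int_{-\tau}^\infty f_D(u)\,du}. \tag{3.1}
$$

The function $U$ increases continuously from 0 to 1 (Lemma 2). Set

$$
L=U^{-1}(\epsilon),\qquad \hat\rho=\sigma(\hat w)L/\sqrt T. \tag{3.2}
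$$

**Theorem 1.** *Let $\hat w=w_{\mathcal M}(\hat\mu)$ and $\epsilon\in(0,1)$.*

*(a) The floor $\hat\rho$ in (3.2) is an exact guarantee of level $1-\epsilon$.*

*(b) For every $\mu$ and $a>0$, among exact guarantees of that level, $\hat\rho$ minimizes the probability of each of the events*

$$
\{\hat w\ne0,\ \hat\rho\le\mu^\top\hat w-a\sigma(\hat w)\}\quad\text{and}\quad\{\hat w\ne0,\ \hat\rho>\mu^\top\hat w+a\sigma(\hat w)\}.
$$

No smoothness of $\mathcal M$ is needed, and $\mathcal M$ need not contain the estimation error. The size of the ambiguity set is thus freed from the task of ensuring validity.

### 3.2 Choice of the Portfolio Rule

A rule obeys the *law of demand* if

$$
(m-m')^\top\{w(m)-w(m')\}\ge0\quad\text{for all }m,m'.
$$

Every rule that maximizes $m^\top w-h(w)$, with $h$ closed, proper and strongly convex, is Lipschitz and obeys this law. This covers mean-variance utility with any positive definite risk matrix, convex penalties and convex constraints.

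**Theorem 2.** *Let $w$ be locally Lipschitz, obey the law of demand, and not vanish identically. The following are equivalent.*

*(i) The rule has an exact guarantee at some level in $(0,1)$.*

*(ii) The rule has an exact guarantee at every level in $(0,1)$.*

*(iii) Either $w$ never vanishes and has constant composition, or $\mathcal M=\{m:w(m)=0\}$ is nonempty, closed and convex, and $w(m)$ is a positive multiple of $w_{\mathcal M}(m)$ for every $m\notin\mathcal M$.*

The hypotheses mention neither an ambiguity set nor an optimization problem. Both are forced by the existence of the guarantee. For linear rules, even a conservative guarantee is ruled out.

**Proposition 1.** *Suppose that a rule trades with positive probability and then holds a positive multiple of $A\hat\mu$, where $A$ is invertible and $VA$ is not a multiple of $I$. No real-valued $\hat\rho$ satisfies Definition 1, even with "$=$" replaced by "$\ge$".*

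Wasserstein robustness is often identified with ridge regularization, because both produce portfolios $(V+\lambda I)^{-1}\hat\mu$. These results separate them. Fixing the radius $\delta$ gives an exact guarantee. Fixing $\lambda>0$ gives no conditional guarantee at all, unless $V$ is a multiple of $I$.

### 3.3 Accuracy and Stability

Conditional confidence bounds can be very wide (Kivaranovic and Leeb, 2021). The next result controls their error without reference to the dimension.

**Theorem 3.** *There is an absolute constant $c_0$ with the following property. For $\hat w=w_{\mathcal M}(\hat\mu)$ and $\epsilon,\beta\in(0,1/2]$, let*

$$
\mathcal E=\Big\{\hat w\ne0,\ \ \frac{|\mu^\top\hat w-\hat\rho|}{\sigma(\hat w)}>\frac{c_0}{\beta\sqrt T}\log\frac1{\beta\epsilon}\Big\}.
$$

*For all $p$, $T$, $\mu$ and $V$:*

*(a) If $\mathcal M$ is a nondegenerate ellipsoid, in particular a Euclidean ball of any center and positive radius, then $\mathbb P(\mathcal E)\le\beta$.*

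*(b) For every $\mathcal M$, $\ \mathbb P\big(\mathcal E,\ \inf_{c\in\mathcal M}\hat w^\top(\mu-c)\ge0\big)\le\beta$.*

Part (b) concerns portfolios that would also pass the robustness test at the true mean. Part (a) has no such restriction.

For comparison, let $V=I$ and let $T\delta$ be the $1-\epsilon$ quantile of $\chi^2_p$, so that the ball contains $\hat\mu-\mu$ with probability $1-\epsilon$. The worst-case Sharpe ratio is $\|\hat\mu\|-\sqrt\delta$. As $\|\mu\|\to\infty$, its shortfall from the true Sharpe ratio converges in law to $N(\sqrt\delta,1/T)$, and $\sqrt\delta$ is of order $\sqrt{p/T}$. Theorem 3 removes the factor $\sqrt p$ for the same portfolio.

Departures from Assumption 1 have a controlled effect on coverage.

**Proposition 2.** *Suppose only that $\xi=\sqrt T\,V^{-1/2}(\hat\mu-\mu)$ has a positive, continuously differentiable density $g$. For any robust rule,*

$$
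\mathbb E\Big[\big|\mathbb P(\mu^\top\hat w\ge\hat\rho\mid d)-(1-\epsilon)\big|\,1\{\hat w\ne0\}\Big]\le\sqrt{\pi/2}\ \mathbb E\|\nabla\log g(\xi)+\xi\|.
$$

*If $\xi\sim N(0,\Gamma)$, the right side is at most $\sqrt{\pi/2}\,\|\Gamma^{1/2}-\Gamma^{-1/2}\|_F$.*

### 3.4 Implementation

For the Euclidean Wasserstein ball, $\nabla x$ is given by (A.2) in the Appendix.

**Algorithm 1** (inputs $\hat\mu,V,T,\delta,\epsilon$).

1. If $\|\hat\mu\|\le\sqrt\delta$, return $\hat w=0$.
2. Find $\lambda>0$ with $\lambda\|(V+\lambda I)^{-1}\hat\mu\|=\sqrt\delta$, and set $\hat w=(V+\lambda I)^{-1}\hat\mu$.
3. Compute $Z$, $\tau$, $d$ and $G=V(V+\lambda I)^{-1}$.
4. Compute the eigenvalues of $G+(I-G)dd^\top(I-G)/\{d^\top(I-G)d\}$. Discard the largest and divide the others by $\tau$ to obtain the $k_i$.
5. Solve $U(L)=\epsilon$ by bisection, and return $\hat w$ and $\hat\rho=\sigma(\hat w)L/\sqrt T$.

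## 4 Theoretical Guarantee with Unknown Covariance

### 4.1 Basic Assumptions

Consider the model $r_t=BF_t+e_t$ of WYSZ, or $R=BF+E$ in $p\times T$ matrix form. Only $R$ is observed. The number $K$ of factors is fixed and known, and $p,T\to\infty$.

**Assumption 2.** The eigenvalues of $B^\top B/p$ are bounded away from zero and infinity.

**Assumption 3.** $F_t=\mu_f+v_t$, where $\mu_f$ may depend on $T$ and converges to some $\mu_0$. The process $v_t$ is stationary and ergodic, with mean zero and covariance $\Sigma_f\succ0$. Moreover, $T^{-1/2}\sum_tv_t\to N(0,V_g)$ in law with $V_g\succ0$. The Bartlett estimator with integer bandwidth $q_T\ge1$, computed from the demeaned true factors, is consistent for $V_g$.

**Assumption 4.** $\mathbb Ee_t=0$, $\ \|\operatorname{Var}(T^{-1/2}\sum_te_t)\|=O(1)$, and $q_T\|E\|^2=o_p(pT)$.

Assumption 3 allows fixed premia as well as premia of order $T^{-1/2}$, for which feasibility remains random in the limit. The last condition of Assumption 4 holds if $\|E\|^2=O_p(p+T)$ and $q_T=o(\min(p,T))$. No sparsity or identification condition is imposed.

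### 4.2 Asymptotic Exactness

Let $\hat\Lambda$ be the diagonal matrix of the $K$ largest eigenvalues of $RR^\top/T$. Let $\hat W$ be the matrix of the corresponding unit eigenvectors, multiplied by $\hat\Lambda^{-1/2}$. The principal component factors are $\hat F=\hat W^\top R$. Denote their sample mean by $\hat\mu_f$ and their Bartlett long-run covariance estimate by $\hat V$.

Run Algorithm 1 in dimension $K$ on $(\hat\mu_f,\hat V)$. Call its output $(\hat w_f,\hat\rho)$, and hold the asset portfolio $\hat w=\hat W\hat w_f$.

**Theorem 4.** *Suppose that Assumptions 2–4 hold and that $T\delta$ converges in probability to a positive constant. Then*

$$
\mathbb P\big(\hat w^\top B\mu_f\ge\hat\rho\ \big|\ \hat w\ne0\big)\to1-\epsilon .
$$

*More generally, for every continuous function $h$ on the unit sphere of $\mathbb R^K$,*

$$
\mathbb E\Big[\big(1\{\hat w^\top B\mu_f\ge\hat\rho\}-1+\epsilon\big)\,h\Big(\frac{B^\top\hat w}{\|B^\top\hat w\|}\Big)\,1\{B^\top\hat w\ne0\}\Big]\to0 .
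$$

*On $\{\hat w\ne0\}$, $\ \hat w^\top B\mu_f-\hat\rho=O_p(T^{-1/2}\|B^\top\hat w\|)$.*

**Remark 2.** WYSZ use the long-run covariance to calibrate $\delta$ and $\rho$, but measure risk by the one-period covariance. With Euclidean cost, the factor part of their program, without the residual variance and the budget constraint, selects an exposure proportional to $\hat\mu_f$. In the Gaussian limit with weak premia this is a linear rule with $A=\Sigma_f^{-1}$ and $V=V_g$. By Proposition 1, it has no conditional guarantee in that limit unless $V_g$ is proportional to $\Sigma_f$. This is why we put the long-run covariance in the objective.

### 4.3 Unrestricted Covariance

Now let $r_1,\dots,r_T$ be i.i.d. $N(\mu,\Sigma)$, with $\mu$ and $\Sigma\succ0$ unknown, $T\ge3$, and $p\ge2$ arbitrary. Let $S$ be the sample covariance with divisor $T$. For a selected portfolio, write $m=\mu^\top\hat w$ and $\sigma^2=\hat w^\top\Sigma\hat w$.

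The first portfolio we treat is the Lagrangian form of the BCZ problem,

$$
\max_{\mathbf 1^\top w=1}\ \hat\mu^\top w-\kappa\sqrt{w^\top Sw}-\eta\|w\|, \tag{4.1}
$$

with fixed $\kappa>0$ and $\eta=(1+\kappa)\sqrt\delta>0$. The second is the Wasserstein mean-CVaR portfolio with Euclidean cost and unrestricted support (Mohajerin Esfahani and Kuhn, 2018),

$$
\max_{w\in\mathcal W}\ \min_{\psi\in\mathcal Q}w^\top R\psi-\eta\|w\|,\qquad
\mathcal Q=\{\psi:\mathbf 1^\top\psi=1,\ 1-\kappa\le T\psi_t\le1-\kappa+\kappa/\alpha\}. \tag{4.2}
$$

Here $\mathcal W$ is a nonempty compact convex subset of $\{\mathbf 1^\top w=1\}$, and $\kappa\in(0,1]$, $\alpha\in(0,1)$ and $\eta>0$ are fixed. Both objectives are strictly concave on the budget hyperplane.

**Theorem 5.** *(a) Consider the event that (4.1) has a solution with $\hat s=(\hat w^\top S\hat w)^{1/2}>0$. Put $c=\hat\mu^\top\hat w-\kappa\hat s$ and $S_\perp=S-S\hat w\hat w^\top S/\hat s^2$. Given $(\hat w,c,S_\perp)$, the density of $\hat s$ on $(0,\infty)$ is proportional to*

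$$
s^{T-2}\det\Big(I+\frac{\kappa\|\hat w\|}{\eta s}S_\perp\Big)\exp\Big\{-\frac T{2\sigma^2}\big[s^2+(c+\kappa s-m)^2\big]\Big\}. \tag{4.3}
$$

*The pairs $(m,\sigma)$ for which this law puts mass at least $\epsilon$ above $\hat s$ form a confidence region with conditional coverage exactly $1-\epsilon$.*

*(b) For the solution of (4.2), put $y=R^\top\hat w$ and $c=\min_{\mathcal Q}\psi^\top y$. Let $\mathcal F$ be the face of minimizers, and define*

$$
\mathcal K=\{a:\ \psi^\top a=0\text{ on }\mathcal F,\ \ \psi^\top a>0\text{ on }\mathcal Q\setminus\mathcal F\}.
$$

*Given $(\hat w,c,\mathcal F)$, the density of $y$ on $c\mathbf 1+\mathcal K$ is proportional to $\exp\{-\|y-m\mathbf 1\|^2/(2\sigma^2)\}$.*

*Let $\tilde U(m_0)$ be the fraction of the surface $\{y'\in c\mathbf 1+\mathcal K:\|y'-m_0\mathbf 1\|=\|y-m_0\mathbf 1\|\}$ on which $\mathbf 1^\top y'\ge\mathbf 1^\top y$. On the event $\dim\mathcal K\ge2$, the set $\{m_0:\tilde U(m_0)\ge\epsilon\}$ covers $m$ with conditional probability exactly $1-\epsilon$.*

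In part (a), the unknown covariance enters only through the volatility of the selected portfolio. In part (b), the confidence set does not involve it at all. If $\alpha T$ is not an integer, $\dim\mathcal K$ is the number of in-sample portfolio returns not tied at their $\alpha$-quantile. We do not prove a rate for the size of these two sets.

## 5 Conclusion

With Gaussian estimation error of known covariance, robust portfolios have exact and optimal return guarantees in every dimension. Among locally Lipschitz rules obeying the law of demand, no other rule with data-dependent composition has one. The guarantee extends asymptotically to pervasive latent factors, and related exact results hold for Gaussian returns with unrestricted covariance.

The main theory requires an ambiguity set that does not depend on the estimated mean. Theorem 2 concerns exact coverage, and we rule out conservative guarantees only for linear rules.

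## Appendix A: Proofs of the Main Results

### A.1 Basic Lemmas

For $z\notin C$, the *ray* of $z$ is $\{\Pi(z)+sd(z):s>0\}$. It is determined by $(\Pi(z),d(z))$. Lemma 1 is a form of the local Steiner formula (Hug et al., 2004), which we prove directly.

**Lemma 1.** *Let $Z\sim N(\theta,I)$. Given $Z\notin C$ and its ray, $Z$ has the law of $z+ud$. Here $z$ is any point of the ray, and $u$ has density proportional to $f_D$, computed at $z$ with $D=\theta^\top d$. Along almost every ray, $k_i=1/(\tau+\varrho_i)$ for constants $\varrho_i\in[0,\infty]$.*

*Proof.* For $s>0$ let $\Phi_s(z)=\Pi(z)+sx(z)$. Since $\Pi\circ\Phi_s=\Pi$, we have $\Phi_s\circ\Phi_{s'}=\Phi_{ss'}$. Each $\Phi_s$ is therefore a bi-Lipschitz bijection of the complement of $C$. Where $x$ is differentiable, its Jacobian is

$$
J_s(z)=\det\{I+(s-1)\nabla x(z)\}=s\prod_i\{1+(s-1)\tau k_i\}>0 .
$$

At such a point the inverse $\Phi_{1/s}$, and hence $x$, is differentiable at $\Phi_s(z)$. The differentiability points thus form a union of rays of full measure. On these rays, $J_{ss'}(z)=J_s(\Phi_{s'}z)J_{s'}(z)$. Comparing the roots of the two sides in $s$ gives $k_i(z+ud)=k_i(z)/\{1+uk_i(z)\}$. Together with $0\le k_i\le1/\tau$, this proves the last claim.

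Let $\varphi$ be the density of $Z$. For bounded Borel $h\ge0$ put

$$
N_h(z)=\int_0^\infty(h\varphi)(\Phi_sz)\,J_s(z)\,\frac{ds}s .
$$

The chain rule gives $N_h(\Phi_sz)J_s(z)=N_h(z)$, so $N_h/N_1$ is constant on rays. By Tonelli's theorem and the substitution $y=\Phi_sz$,

$$
\int_{C^c}\varphi\,\frac{N_h}{N_1}\,dz=\int_{C^c}(h\varphi)(y)\int_0^\infty\frac{\varphi(\Phi_{1/s}y)J_{1/s}(y)}{N_1(y)}\,\frac{ds}s\,dy=\int_{C^c}h\varphi\,dy .
$$

Multiplying $h$ by an arbitrary bounded nonnegative function of the ray shows that $N_h/N_1$ is the conditional expectation of $h(Z)$. The substitution $u=(s-1)\tau$ gives $f_D$. ∎

**Lemma 2.** *Let $\ell=\min\{\tau,\ \tfrac12(1+\sum_ik_i^2)^{-1/2}\}$. Then $\frac{\partial}{\partial D}\operatorname{logit}U(D)\ge\ell/5$ for all $D$.*

*Proof.* The derivative equals $\mathbb E[u\mid u>0]+\mathbb E[-u\mid u<0]$ under the density proportional to $f_D$. Put $b=\sum_ik_i+D-d^\top Z$. Since $a-a^2\le\log(1+a)\le a$ for $|a|\le1/2$,

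$$
bu-\tfrac14\le\log f_D(u)\le bu\qquad(|u|<\ell).
$$

If $b\ge0$, then $f_D(u+\ell/2)\ge e^{-1/4}f_D(u)$ on $(0,\ell/2)$. Hence $\mathbb P(u\ge\ell/2\mid u>0)\ge(1+e^{1/4})^{-1}>2/5$, and $\mathbb E[u\mid u>0]\ge\ell/5$. If $b<0$, the same argument applies on $(-\ell,0)$. ∎

For a general rule, let $O=\{z:x(z)\ne0\}$. On $O$ write $Z=y+\zeta d$ with $y\perp d$. Under $\theta=0$, let $\nu_d$ be the conditional law of $Z$ given $d$, and $\nu_{d,y}$ that of $\zeta$ given $(d,y)$. Under a general $\theta$, these laws are tilted by $e^{\theta^\top z}$ and $e^{(\theta^\top d)\zeta}$, respectively. Almost all of them have all exponential moments, because $\mathbb E_0e^{\|Z\|^2/4}<\infty$.

**Lemma 3.** *Let $\hat\rho'$ be an exact guarantee of level $1-\epsilon$, and let $L'=\sqrt T\hat\rho'/\sigma(\hat w)$. For almost every $(d,y)$, the law $\nu_{d,y}$ has no atoms and*

$$
\int\big(1\{L'(y+\zeta d)\le D\}-1+\epsilon\big)e^{D\zeta}\,\nu_{d,y}(d\zeta)=0\quad\text{for all }D\in\mathbb R. \tag{A.1}
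$$

*Proof.* For almost every $d$, exactness gives

$$
\int\big(1\{L'(z)\le\theta^\top d\}-1+\epsilon\big)e^{\theta^\top z}\,\nu_d(dz)=0
$$

simultaneously for all rational $\theta$. Any $\theta$ is a limit of rational $\theta_n$ with $\theta_n^\top d>\theta^\top d$. Dominated convergence therefore extends the identity to all $\theta$.

Take $\theta=Dd+v$ with $D$ rational, and let $v$ range over $d^\perp$. Uniqueness of Laplace transforms in $v$ gives (A.1) for all rational $D$ and almost every $y$. Limits from the right extend it to all real $D$. Limits from the left then give $\nu_{d,y}(L'=D)=0$ for every $D$. Since $L'$ is real-valued, there can be no atom. ∎

### A.2 Proof of Theorem 1

Let $D=\theta^\top d$. By Lemma 1, $U(D)$ is the conditional upper-tail probability of a continuous variable, evaluated at that variable. It is therefore uniform given the ray, and hence given $d$. Since $\{\mu^\top\hat w\ge\hat\rho\}=\{U(D)\ge\epsilon\}$, part (a) follows.

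For (b), note that $d^\top\Pi(Z)=\sup_{c\in C}d^\top c$. Conditioning on $(d,y)$ is thus the same as conditioning on the ray. The conditional laws form an exponential family in $\zeta$ with parameter $D$.

Fix $D'$. By (A.1), any exact competitor $L'$ makes $\{L'>D'\}$ an event of conditional probability $\epsilon$ under the parameter $D'$. The event $\{L>D'\}=\{U(D')<\epsilon\}$ is the upper tail of $\zeta$ with the same probability. By the Neyman–Pearson lemma, among such events it is the most likely when $D>D'$ and the least likely when $D<D'$. Take $D'=D\mp a\sqrt T$ and integrate over rays. ∎

### A.3 Proofs of Theorem 2 and Proposition 1

Suppose (iii) holds. For a rescaled robust rule, (ii) follows from Theorem 1. For constant $d$, take $L$ to be $d^\top Z$ minus the standard normal $1-\epsilon$ quantile. Clearly (ii) implies (i).

Now assume (i). The standardized rule $x(z)$ is locally Lipschitz and monotone. The set $O$ is open, and $d(\cdot)$ is locally Lipschitz on $O$.

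*Step 1: $\nabla d(z)\,d(z)=0$ almost everywhere on $O$.* The law $\nu_{d,y}$ is carried by

$$
A_{d,y}=\{\zeta:\ y+\zeta d\in O,\ d(y+\zeta d)=d\}.
$$

If $\zeta$ is not isolated in $A_{d,y}$ and $d(\cdot)$ is differentiable at $z=y+\zeta d$, then $\nabla d(z)\,d=0$. The Borel set on which $\nabla d(z)\,d(z)$ exists and is nonzero therefore meets each such fiber in a countable set. By Lemma 3 it has probability zero, and so Lebesgue measure zero. Rademacher's theorem completes the step.

*Step 2: the integral curves of $d(\cdot)$ are straight.* Near any point of $O$, the flow $\Psi_s$ of $d(\cdot)$ exists for small $|s|$ and is bi-Lipschitz. It therefore preserves null sets. By Step 1 and Fubini's theorem, for almost every $z$ the Lipschitz function $s\mapsto d(\Psi_sz)$ has derivative zero almost everywhere, and is constant. By continuity this holds for every $z$. Thus $d(z+sd(z))=d(z)$ as long as the line remains in $O$.

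*Step 3: the case in which $C=\{z:x(z)=0\}$ is nonempty.* Fix $z\in O$ and $d=d(z)$. Let $s_0\in(0,\infty]$ be the first time at which $z-sd$ leaves $O$. For $s<s_0$, the vector $x(z-sd)$ is a positive multiple of $d$. Monotonicity gives

$$
d^\top(z-sd-c)\ge0\quad\text{for all }c\in C .
$$

Hence $s_0<\infty$, the point $c^*=z-s_0d$ lies in $C$, and $d^\top(c-c^*)\le0$ for all $c\in C$.

So every point outside $C$ lies outside a closed half-space containing $C$, and $C$ is closed and convex. The same inequality shows that $c^*=\Pi(z)$. Therefore $x(z)$ is a positive multiple of $z-\Pi(z)$.

*Step 4: the case in which $x$ never vanishes.* Now the lines of Step 2 are complete. Suppose that $d=d(z)$ and $d'=d(z')$ differ. Monotonicity at $z-sd$ and $z'-sd'$ gives, for some $a_s,a_s'>0$,

$$
a_s\{d^\top(z-z')-s(1-d^\top d')\}+a_s'\{d'^\top(z'-z)-s(1-d^\top d')\}\ge0 .
$$

Both braces are negative for large $s$, a contradiction. This proves Theorem 2. ∎

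For Proposition 1, let $\tilde A=V^{1/2}AV^{1/2}$, which is not a multiple of $I$. Given $d$, the vector $Z$ is a multiple of $\tilde A^{-1}d$. Almost surely this is not parallel to $d$, because the eigenvectors of $\tilde A$ form a null set.

As in the proof of Lemma 3, a conservative guarantee would be valid, for almost every $d$, at all $\theta$ simultaneously. Choose $v\perp\tilde A^{-1}d$ with $v^\top d<0$. Under $\theta=sv$ the conditional law is $\nu_d$ for every $s$. The coverage is then $\nu_d(L'\le sv^\top d)$, which tends to zero as $s\to\infty$. ∎

### A.4 Proofs of Theorem 3 and Proposition 2

Let $D=\theta^\top d$. On $\{Z\notin C\}$, Lemma 2 gives

$$
|L-D|\le\frac5\ell\,\big|\operatorname{logit}U(D)-\operatorname{logit}\epsilon\big| .
$$

Since $U(D)$ is conditionally uniform, $|\operatorname{logit}U(D)|$ exceeds $\log(4/\beta)$ with probability at most $\beta/2$. It therefore suffices to show that each of the events

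$$
\{Z\notin C,\ \textstyle\sum_ik_i^2>b^2\}\quad\text{and}\quad\{0<\tau<1/b\}
$$

has probability $O(1/b)$ for $b\ge1$, with an absolute constant. In part (b), these events are intersected with the event stated there.

*Part (a), curvature.* After a translation and a rotation, which preserve $L-D$, we may take $C=\{c:c^\top\Lambda c\le1\}$. Here $\Lambda$ is diagonal with positive nonincreasing entries. Outside $C$, $\Pi(z)=(I+\gamma\Lambda)^{-1}z$, where $\gamma>0$ solves $\Pi^\top\Lambda\Pi=1$.

Thus $x=Gz$ with $G=\gamma\Lambda(I+\gamma\Lambda)^{-1}=\operatorname{diag}(g_1\ge\dots\ge g_p)$. Implicit differentiation gives

$$
\nabla x=G+\frac{(I-G)dd^\top(I-G)}{d^\top(I-G)d}. \tag{A.2}
$$

By interlacing, the $(i+1)$th largest eigenvalue of $\nabla x$ is at most $g_i$. Summation by parts, using the monotonicity of the $g_i$, yields

$$
\sum_ik_i^2\le\frac{\sum_ig_i^2}{\sum_ig_i^2Z_i^2}\le\max_{j\le p}\frac j{Z_1^2+\dots+Z_j^2}.
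$$

A noncentral chi-square variable is stochastically larger than a central one. Chernoff's bound gives $\mathbb P(\chi_j^2\le j/b^2)\le(\sqrt e/b)^j$. Summing over $j$ for $b\ge4$ gives $O(1/b)$.

*Part (a), distance.* Let $Q(z)=z^\top\Lambda z-1$. Convexity gives $0=Q(\Pi(Z))\ge Q(Z)-\tau\|\nabla Q(Z)\|$. Hence $1/\tau\le\|\nabla Q(Z)\|/|Q(Z)|$.

We bound this ratio by an argument of Kane (2014). Let $X,Y$ be independent standard normal vectors, and put $h(\phi)=Q(\theta+X\cos\phi+Y\sin\phi)$. Then $h(\phi)=e^{-2i\phi}P(e^{i\phi})$, where $P$ is almost surely a nonzero polynomial of degree at most four. With $z_j$ its roots,

$$
|h'/h|\le2+\sum_j|e^{i\phi}-z_j|^{-1}.
$$

For $b\ge4$, the inequality $|h'|\ge b|h|$ forces $e^{i\phi}$ to lie within $8/b$ of a root. Such $\phi\in[0,2\pi]$ have measure $O(1/b)$.

For each $\phi$, the pair $(h,h')$ has the law of $(Q(Z),Y^\top\nabla Q(Z))$ with $Y$ independent of $Z$. Given $Z$, we have $|Y^\top\nabla Q|\ge\|\nabla Q\|/2$ with probability above $1/2$. It follows that $\mathbb P(\|\nabla Q(Z)\|\ge b|Q(Z)|)=O(1/b)$.

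*Part (b).* The stated event is $\Delta:=D-d^\top\Pi(Z)\ge0$, which depends only on the ray. By Lemma 1, the conditional log-density of $\tau$ has derivative $\sum_i(\tau+\varrho_i)^{-1}+\Delta-\tau$. This is at least $-\tau$, so $\tau$ is stochastically larger than a half-normal variable. Hence $\mathbb P(\tau<1/b\mid\text{ray})\le1/b$.

Put $n(\tau)=\sum_i\tau/(\tau+\varrho_i)$. This function is nondecreasing, and $\sum_ik_i^2\le n(\tau)/\tau^2$. If $\sum_ik_i^2>b^2$ at $\tau_0$, then $n(\tau)\ge\tau^2$ on $(0,b\tau_0]$. For $\tau\le\tau_0$ this holds because $n(\tau)/\tau^2$ is nonincreasing, and for larger $\tau$ because $n$ is nondecreasing.

The density is therefore nondecreasing on $(0,b\tau_0]$, and $\mathbb P(\tau\le\tau_0\mid\text{ray})\le1/b$. Taking the supremum over such $\tau_0$ completes the proof of Theorem 3. ∎

For Proposition 2, let $\nu$ be the Gaussian conditional law on a ray. It is log-concave relative to a unit-variance normal law, so it is a 1-Lipschitz image of $N(0,1)$ (Caffarelli, 2000). It inherits the Gaussian Cheeger inequality

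$$
\int|h-\operatorname{med}h|\,d\nu\le\sqrt{\pi/2}\int|h'|\,d\nu .
$$

By Bayes' formula the true conditional law is $h\nu$, where $h$ is proportional to $g(\xi)e^{\|\xi\|^2/2}$. For every event $A$,

$$
|(h\nu)(A)-\nu(A)|=\Big|\int(1_A-\nu(A))(h-\operatorname{med}h)\,d\nu\Big|\le\sqrt{\pi/2}\int\big|d^\top(\nabla\log g(\xi)+\xi)\big|\,h\,d\nu .
$$

Apply this to the coverage event and average over rays. In the Gaussian case, $\nabla\log g(\xi)+\xi=(I-\Gamma^{-1})\xi$, whose mean square is $\|\Gamma^{1/2}-\Gamma^{-1/2}\|_F^2$. ∎

### A.5 Proof of Theorem 4

*Step 1: the estimated factors.* The nonzero singular values of $BF$ are of exact order $\sqrt{pT}$ in probability, while $\|E\|=o_p(\sqrt{pT})$. Hence $\|\hat\Lambda^{-1}\|=O_p(1/p)$ and $\|\hat W\|=O_p(p^{-1/2})$. Since $\hat F\hat F^\top=TI$,

$$
\hat W=R\hat F^\top\hat\Lambda^{-1}/T=B\,\Xi_1+\Xi_2,\qquad\|\Xi_1\|=O_p(1/p),\quad\|\Xi_2\|=o_p(p^{-1/2}).
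$$

By Assumptions 2 and 4, the mean error $\bar e$ satisfies $\|\bar e\|+\|B^\top\bar e\|=O_p(\sqrt{p/T})$. Therefore $\hat W^\top\bar e=o_p(T^{-1/2})$.

Let $H=\hat W^\top B$. Then $\hat F=HF+\hat W^\top E$, with $\|\hat W^\top E\|^2/T=o_p(1/q_T)$. It follows that $H(FF^\top/T)H^\top\to I$ in probability. Thus $H$ and $H^{-1}$ are $O_p(1)$, and $H^\top H\to(\Sigma_f+\mu_0\mu_0^\top)^{-1}$ in probability.

The Bartlett estimator has the form $\hat F\Omega\hat F^\top/T$ with $0\preceq\Omega\preceq q_TI$. The Cauchy–Schwarz inequality for this form gives the first of the two limits

$$
\tilde V:=H^{-1}\hat VH^{-\top}\xrightarrow{p}V_g,\qquad\sqrt T(H^{-1}\hat\mu_f-\mu_f)\xrightarrow{d}N(0,V_g).
$$

The second follows from Assumption 3 and the bound on $\hat W^\top\bar e$.

*Step 2: change of coordinates.* Replace $(\hat\mu_f,\hat V,\mathcal M)$ by $(H^{-1}\hat\mu_f,\tilde V,H^{-1}\mathcal M)$. This only rotates $Z$ and $C$. It leaves $\hat\rho$ unchanged and turns the output into $H^\top\hat w_f=B^\top\hat w$.

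In these coordinates $Z=\theta_T+\xi_T$, with $\theta_T=\sqrt T\,\tilde V^{-1/2}\mu_f$ and $\xi_T\to N(0,I_K)$ in law. The set $C$ is a centered ellipsoid whose matrix converges in probability to a positive definite limit. The coverage event is $\{U(\theta_T^\top d)\ge\epsilon\}$.

*Step 3: the limit.* Passing to subsequences, it suffices to treat two cases.

Suppose first that $\sqrt T\mu_f$ converges. Then $\theta_T$ has a deterministic limit. Outside $C$, (A.2) shows that $\tau$, $d$, the $k_i$ and $U$ are continuous in $Z$, $\theta_T$ and the ellipsoid. The limiting boundary is a null set, and the limiting exterior has positive probability. By the continuous mapping theorem and Lemma 1, given trade, $U(\theta_T^\top d)$ is asymptotically uniform and independent of $d$, and $1/\ell=O_p(1)$.

Suppose next that $\sqrt T\|\mu_f\|\to\infty$ and $\mu_f/\|\mu_f\|$ converges. Then $\tau\to\infty$, $k_i\le1/\tau\to0$, and $d$ converges to a constant, all in probability. Hence $U(\theta_T^\top d)$ equals the standard normal upper-tail probability at $d^\top\xi_T$, up to $o_p(1)$. The same conclusions follow.

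Since $B^\top\hat w$ is a positive multiple of $\tilde V^{-1/2}d$, both coverage statements hold. Lemma 2 gives $|L-\theta_T^\top d|=O_p(1)$, which is the last claim. ∎

### A.6 Proof of Theorem 5

*Part (a).* Write $S=X^\top X$, where $X$ has $T-1$ independent $N(0,\Sigma/T)$ rows and is independent of $\hat\mu$. For $w$ with $Xw\ne0$, put $s=\|Xw\|$ and $v=Xw/s$. The first-order condition of (4.1) is

$$
\hat\mu=\kappa X^\top v+g,\qquad g=\eta w/\|w\|+b\mathbf 1 .
$$

For fixed $X$, strict concavity makes $(w,b)\mapsto\hat\mu$ a smooth bijection from $\{\mathbf 1^\top w=1,\ Xw\ne0\}\times\mathbb R$ onto the section of the event in the theorem. Its Jacobian is a constant times the determinant, on $\mathbf 1^\perp$, of

$$
\frac\kappa sS_\perp+\frac\eta{\|w\|}\Big(I-\frac{ww^\top}{\|w\|^2}\Big),\qquad S_\perp=X^\top(I-vv^\top)X .
$$

This matrix annihilates $w$, and $w\notin\mathbf 1^\perp$. The Jacobian is therefore a function of $w$ times the determinant in (4.3). The joint density of $(X,\hat w,b)$ is the product of the density of $X$, the $N(\mu,\Sigma/T)$ density at $\kappa X^\top v+g$, and this Jacobian.

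Fix $(w,b)$. Put $\beta=\Sigma w/\sigma^2$ and write $X=sv\beta^\top+X_0$. Under the Gaussian law of $X$, the variables $s$, $v$ and $X_0$ are independent, and $s$ has density proportional to $s^{T-2}e^{-Ts^2/(2\sigma^2)}$. The matrix $S_\perp=X_0^\top(I-vv^\top)X_0$ does not involve $s$.

The density of $\hat\mu$ factors into the densities of its two independent components,

$$
w^\top\hat\mu=\kappa s+c\qquad\text{and}\qquad\hat\mu-\beta w^\top\hat\mu=\kappa X_0^\top v+g-c\beta ,
$$

where $c=w^\top g$. The first has the $N(m,\sigma^2/T)$ density, and the second does not involve $s$.

Given $(w,b,v,X_0)$, the density of $s$ is therefore (4.3). It depends on these variables only through $(w,c,S_\perp)$. The probability integral transform gives the coverage statement.

*Part (b).* The argument is related to the use of support constraints by Campi and Garatti (2008). Fix a face $\mathcal G$ of $\mathcal Q$, and let $P$ be the orthogonal projection onto $\mathcal G^\perp\subset\mathbb R^T$. Let $w_{\mathcal G}$ solve (4.2) with $\mathcal Q$ replaced by $\mathcal G$. It is a function of $R(I-P)$, which is independent of $RP$.

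If the face of minimizers at $w$ is $\mathcal G$, the two objectives agree near $w$. By concavity, $w$ then maximizes one if and only if it maximizes the other. Hence $\mathcal F=\mathcal G$ if and only if the face of minimizers at $w_{\mathcal G}$ is $\mathcal G$, and in that case $\hat w=w_{\mathcal G}$.

This event consists of two conditions. The first is that $w_{\mathcal G}^\top R\psi$ equals a constant $c$ on $\mathcal G$, which depends only on $R(I-P)$. When it holds,

$$
a:=R^\top w_{\mathcal G}-c\mathbf 1=PR^\top w_{\mathcal G}-cP\mathbf 1 .
$$

Given $R(I-P)$, this vector is $N((m-c)P\mathbf 1,\sigma^2P)$. The second condition is that $a$ lies in $\mathcal K$, which is relatively open in $\mathcal G^\perp$. This proves the formula for the conditional density.

Given also $\|y-m\mathbf 1\|$, the vector $y$ is uniform on the stated surface with $m_0=m$. If $\dim\mathcal K\ge2$, then $\mathcal G$ is a proper face. It does not contain $\mathbf 1/T$, which lies in the relative interior of $\mathcal Q$. Thus $\mathbf 1^\top a>0$ on $\mathcal K$, and $P\mathbf 1\ne0$. It follows that $\mathbf 1^\top y$ has a continuous conditional law on that surface, so $\tilde U(m)$ is uniform. ∎
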